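\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{A short convergence proof for randomized subspace gradient methods with inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nozawa, Poirion and Takeda stated iteration bounds for two randomized subspace gradient methods, one for linear and one for nonlinear inequality constraints. We give a short proof that treats both. All four search directions have a common form, and three identities for this form yield descent and feasibility. The original statements also need a correction. If $d$ is the subspace dimension and $\eps$ the distortion parameter, they can fail when the number of active constraints exceeds $\eps d$. We prove them when this number is at most $\eps d/25$. The nonlinear bound is recovered in a slightly stronger form. The explicit linear bound is recovered exactly when the dimensions are well separated, and otherwise within a factor of five. An example shows that some loss in this constant is unavoidable.
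\end{abstract}

\section{Introduction}

Our subject is the smooth, possibly nonconvex problem
\begin{equation}\label{problem}
\min_{x\in\C} f(x),\qquad \C=\{x\in\R^n \mid g_i(x)\le 0,\ i=1,\dots,m\}.
\end{equation}
Random subspace methods move by $x_{k+1}=x_k+\alpha_kM_kd_k$, where $M_k$ is a random $n\times d$ matrix and $d<n$. An iteration then needs only $d$ directional derivatives of $f$. Kozak et al.~\cite{Kozak} studied such a method without constraints. Nozawa, Poirion and Takeda~\cite{NPT} combined the idea with Rosen's gradient projection~\cite{Rosen} and obtained two algorithms, RSG-LC for linear and RSG-NC for nonlinear constraints. Their main results \cite[Theorems 5 and 10]{NPT} bound the number of iterations needed to reach an approximate Karush--Kuhn--Tucker (KKT) pair with high probability. The argument goes through eight propositions and a long computation with oblique projections, and we know of no other proof. The closest later work is that of Zhang and Zardini~\cite{ZZ} on a different algorithm, random subspace SQP. They control the KKT residual by embedding the span of all the gradients, in the manner of Sarl\'os~\cite{Sarlos}.

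In this paper, we reprove both results from three observations. First, every direction used by either algorithm has the form \eqref{form} below, from which its length and its slopes can be read off. Second, a single inequality between length and slope gives descent, and for linear constraints it also gives feasibility. Third, along both directions of RSG-NC, every active constraint decreases at a fixed fraction of the rate of $f$ or faster, so one feasibility argument covers both. Randomness is confined to one lemma, and no oblique projection is computed.

The statements of \cite{NPT} cannot be proved exactly as printed. Their proofs apply the Johnson--Lindenstrauss lemma to vectors that depend on $M_k$, and Section~\ref{sec:counter} shows that this affects the conclusions. Let $r$ bound the number of active constraints, and let $\eps\in(0,1)$ be the distortion parameter in the stopping test. We make two changes.
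\begin{enumerate}
\item The hypothesis $r<d$ becomes $r\le \eps d/25$. This is optimal up to the factor $25$: both printed theorems fail for $r=\lfloor\phi d\rfloor$ with any fixed $\phi\in(\eps,1)$.
\item In the linear bound, the factor $(1-\eps)/(1+\eps)$ is replaced by one that is at most five times smaller. It is unchanged if $r/d$ and $d/n$ are at most $\eps^2/25$. The printed constant can fail when $d$ is close to $n$.
\end{enumerate}
The directions, stopping tests, KKT accuracy and probability bounds are those of \cite{NPT}. As in the proofs there, each direction is given an explicit step size.

Several ingredients are borrowed. Correcting a projected gradient so that it points into the feasible set is classical; see Herskovits~\cite{Herskovits}. The decomposition in Lemma~\ref{key} is the standard one for Gaussian sketches of least squares problems~\cite{AAR,BA}. The bound $|\lambda^\top\nu|\le 1/2$, the value of $\gamma$ in Lemma~\ref{tilt} and the slope estimates for the second directions appear in \cite{NPT}. We prove all of these afresh and use no result of \cite{NPT}.

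\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $[\cdot]_+$ for the entrywise positive part and $\sigma_{\min}$ for the least singular value. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The functions $f$ and $g_i$ are continuously differentiable on $\R^n$. Fix $\eps\in(0,1)$ and $\eps_0,\eps_1,\eps_2>0$, and put
\[
\tau=d/n^2,\qquad \delta_1=\sqrt{(1-\eps)\tau}\,\eps_1,\qquad C_0=1/50 .
\]
At a feasible iterate $x_k$, the active set and its gradient matrix are
\[
\A_k=\{i \mid -g_i(x_k)\le\eps_0\|\nabla g_i(x_k)\|\},\qquad G=(\nabla g_i(x_k))_{i\in\A_k}.
\]
We usually drop the index $k$, and gradients without an argument are taken at $x_k$. Each iteration draws a new Gaussian $P\in\R^{d\times n}$ and forms
\[
M=\tfrac1nP^\top,\quad a=M^\top\nabla f,\quad B=M^\top G,\quad H=B^\top B,\quad
\lambda=-H^{-1}B^\top a,\quad z=a+B\lambda .
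\]
If the columns of $G$ are independent and fewer than $d$, then $H$ is almost surely invertible. Since $B^\top z=0$, the decomposition $a=z-B\lambda$ is orthogonal. If $\A_k$ is empty, then $z=a$ and conditions on $H$ and $\lambda$ are void.

\subsection{Key lemma}

We use the following standard tail bounds.

\begin{lemma}\label{gauss}
Let $\Gamma\in\R^{N\times \ell}$, with $\ell\le N$, and $\xi\in\R^N$ be Gaussian, and let $t>0$. Each of the inequalities
\[
\sigma_{\min}(\Gamma)\ge\sqrt N-\sqrt \ell-t,\quad \|\Gamma\|\le\sqrt N+\sqrt \ell+t,\quad
\|\xi\|\ge\sqrt N-t,\quad \|\xi\|\le\sqrt N+t
\]
fails with probability at most $e^{-t^2/2}$.
\end{lemma}

The first two are \cite[Theorem II.13]{DS}. The last two follow from the Chernoff bound $\exp(-\frac N2(y^2-1-2\ln y))$ for either tail of $\|\xi\|$ beyond $y\sqrt N$, since $\ln y\le y-1$.

For an integer $r$ with $1\le r\le\eps d/25$, define
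\[
\kappa=\min\Big\{1-\eps,\ \big(1-\sqrt{r/d}-\eps/5\big)^2\Big\},\qquad
\omega=\max\Big\{1+\eps,\ \big(1+\sqrt{d/n}+\eps/5\big)^2\Big\}.
\]
These equal $1-\eps$ and $1+\eps$ when $r/d$ and $d/n$ are at most $\eps^2/25$. In general $\omega\le4(1+\eps)$. Also $\kappa\ge\frac{21}{25}(1-\eps)$, because $(1-\frac25\sqrt\eps)^2=\frac{21}{25}(1-\eps)+(\sqrt\eps-\frac25)^2$. Hence
\begin{equation}\label{five}
\frac\kappa\omega\ge\frac15\cdot\frac{1-\eps}{1+\eps}.
\end{equation}

\begin{lemma}\label{key}
Fix $x_k$ and a set $J\subseteq\{1,\dots,m\}$. Suppose that $|\A_k|\le r\le\eps d/25$ and $G^\top G\succeq\lambda_*I$ with $\lambda_*>0$. Outside an event of probability at most $e^{-C_0\eps^2n}+(|J|+4)e^{-C_0\eps^2d}$,
\begin{align}
&\|M\|^2\le\omega/n,\tag{G1}\label{G1}\\
&\|a\|^2\le\omega\tau\|\nabla f\|^2,\qquad \|M^\top\nabla g_i\|^2\le\omega\tau\|\nabla g_i\|^2\quad(i\in J),\tag{G2}\label{G2}\\
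&H\succeq\kappa\tau\lambda_*I,\tag{G3}\label{G3}\\
&\|z\|^2\ge(1-\eps)\tau\|\nabla f+G\lambda\|^2.\tag{G4}\label{G4}
\end{align}
\end{lemma}

\begin{proof}
Lemma~\ref{gauss} with deviation $\eps\sqrt n/5$ gives \eqref{G1}. We apply it $|J|+4$ more times with $t=\eps\sqrt d/5$. Since $(1+\eps/5)^2\le\omega$, the first $|J|+1$ applications give \eqref{G2}.

Let the columns of $Q$ be an orthonormal basis of the range of $G$. Write the component of $\nabla f$ orthogonal to this range as $\rho v$, with $\rho\ge0$, $\|v\|=1$ and $Q^\top v=0$. Then $\Gamma=PQ$ and $\xi=Pv$ are independent and Gaussian. Split $\xi=\xi'+\xi''$ along the range of $\Gamma$ and its orthogonal complement. Given $\Gamma$, these parts are Gaussian vectors in spaces of dimension at most $r$ and at least $d-r$. The last three applications give
\begin{gather*}
\sigma_{\min}(\Gamma)\ge\sqrt d-\sqrt r-t\ge\tfrac35\sqrt d,\qquad
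\|\xi'\|\le\sqrt r+t\le\tfrac25\sqrt{\eps d},\\
\|\xi''\|^2\ge(\sqrt{d-r}-t)^2\ge d-r-2t\sqrt d\ge(1-\eps/2)d .
\end{gather*}
The first implies $\sigma_{\min}(\Gamma)^2\ge\kappa d$, so $H\succeq\kappa\tau G^\top G$ and \eqref{G3} holds.

Now write $\nabla f+G\lambda=Qy+\rho v$. The vector $nz=\Gamma y+\rho\xi$ is orthogonal to the range of $\Gamma$, so $\Gamma y=-\rho\xi'$ and $nz=\rho\xi''$. Therefore
\[
\|\nabla f+G\lambda\|^2=\rho^2+\|y\|^2\le(1+\eps/2)\rho^2,\qquad \|z\|^2\ge(1-\eps/2)\tau\rho^2 .
\]
This proves \eqref{G4}, because $(1-\eps)(1+\eps/2)\le1-\eps/2$.
\end{proof}

\section{Algorithm for linear inequality constraints}\label{sec:lin}

\subsection{Outline of RSG-LC}

The method starts from $x_0\in\C$. Iteration $k$ does the following.
\begin{enumerate}
\item If $\|z\|>\delta_1$, take the \emph{first direction} $d_k=-z$.
\item Otherwise, if $\lambda_i\ge-\eps_2$ for all $i\in\A_k$, stop and return $(x_k,\eta)$, where $\eta\in\R^m$ is $\lambda$ extended by zeros.
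\item Otherwise, take the \emph{second direction} $d_k=-\frac dnBH^{-1}[-\lambda]_+$.
\end{enumerate}
The next iterate is $x_k+\alpha_kp$, where $p=Md_k$.

The listings in \cite{NPT} shrink a trial step $h$ until the new point is feasible. No bound independent of $h$ can hold for every $h>0$, and the proofs there assign an explicit step size to each direction. We follow this convention and denote the two trial steps by $h_1$ and $h_2$. On the event that we analyze, they are accepted without shrinking.

\subsection{Decrease in objective value}

Both algorithms are analyzed under the following assumptions.

\begin{assume}\label{A1}
The gradient $\nabla f$ is $L$-Lipschitz on $\R^n$, and $\Lev=\{x\in\C\mid f(x)\le f(x_0)\}$ is compact.
\end{assume}

\begin{assume}\label{A2}
There are $\lambda_*>0$ and an integer $1\le r\le\eps d/25$ such that every iterate in $\Lev$ satisfies $G^\top G\succeq\lambda_*I$ and $|\A_k|\le r$.
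\end{assume}

One may take for $\lambda_*$ the constant $\lambda^*_{\min}$ of \cite{NPT}, so only the condition on $r$ is new. Let $U_f,U_g>0$ bound $\|\nabla f\|$ and all $\|\nabla g_i\|$ on $\Lev$. Call iteration $k$ \emph{good} if $x_k\in\Lev$ and \eqref{G1}--\eqref{G4} hold, with $J=\{1,\dots,m\}$ for RSG-LC and $J=\A_k$ for RSG-NC. In a good iteration, $\kappa\tau\lambda_*\|\lambda\|^2\le\|B\lambda\|^2\le\|a\|^2\le\omega\tau U_f^2$, so
\begin{equation}\label{Lambda}
\|\lambda\|\le\Lambda:=U_f\sqrt{\omega/(\kappa\lambda_*)}.
\end{equation}

Every direction in this paper has the form
\begin{equation}\label{form}
d_k=-\theta z-BH^{-1}w,\qquad \theta\in\{0,1\},\quad w\in\R^{\A_k}.
\end{equation}
Let $\gamma=-\nabla f^\top p=-a^\top d_k$ be the rate at which $f$ decreases along $p$. From $a=z-B\lambda$ and $B^\top z=0$ we obtain
\begin{equation}\label{ident}
G^\top p=-w,\qquad \gamma=\theta\|z\|^2-\lambda^\top w,\qquad \|d_k\|^2=\theta\|z\|^2+w^\top H^{-1}w .
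\end{equation}
For each direction we will find $c>0$ with $\|d_k\|^2\le c\gamma$. In a good iteration this has two consequences:
\begin{align}
&\|d_k\|\le c\sqrt{\omega\tau}\,U_f,\label{length}\\
&f(x_k+\alpha p)\le f(x_k)-\alpha\gamma/2\qquad\text{for }0\le\alpha\le n/(\omega Lc).\label{descent}
\end{align}
The first follows from $\gamma\le\|a\|\|d_k\|$ and \eqref{G2}. The second follows from $L$-smoothness, since $\|p\|^2\le\omega c\gamma/n$ by \eqref{G1}.

\begin{proposition}\label{lin-dec}
Put $c_1=1$ and $c_2=n/(\kappa\lambda_*)$. If a good iteration of RSG-LC takes direction $j$, then
\[
w\ge0,\qquad \|d_k\|^2\le c_j\gamma,\qquad \gamma\ge c_j\kappa\tau\min\{\eps_1^2,\lambda_*\eps_2^2\}.
\]
\end{proposition}

\begin{proof}
The first direction has $(\theta,w)=(1,0)$, so $\gamma=\|d_k\|^2>\delta_1^2\ge\kappa\tau\eps_1^2$. The second has $(\theta,w)=(0,\frac dn[-\lambda]_+)$, so $\gamma=\frac nd\|w\|^2>\frac dn\eps_2^2=c_2\kappa\tau\lambda_*\eps_2^2$. For this direction \eqref{G3} gives $\|d_k\|^2\le\|w\|^2/(\kappa\tau\lambda_*)=c_2\gamma$.
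\end{proof}

\subsection{Feasibility}

\begin{proposition}\label{lin-feas}
Let all $g_i$ be affine. If a good iteration of RSG-LC takes direction $j$, then $x_k+\alpha p\in\C$ whenever $0\le\alpha c_j\le\eps_0/(\omega\tau U_f)$.
\end{proposition}

\begin{proof}
Active constraints do not increase, as $G^\top p=-w\le0$. For $i\notin\A_k$, \eqref{G2} and \eqref{length} give
\[
\alpha\nabla g_i^\top p\le\alpha\|M^\top\nabla g_i\|\|d_k\|\le\alpha c_j\omega\tau U_f\|\nabla g_i\|\le\eps_0\|\nabla g_i\|<-g_i(x_k).\qedhere
\]
\end{proof}

\subsection{Global convergence}

\begin{definition}
A pair $(x,\eta)\in\C\times\R^m$ is an $(\eps_1,\eps_2,\eps_3)$-KKT pair if $\|\nabla f(x)+\sum_i\eta_i\nabla g_i(x)\|\le\eps_1$ and, for every $i$, $\eta_i\ge-\eps_2$ and $|\eta_ig_i(x)|\le\eps_3$.
\end{definition}

Let $f^*$ be the optimal value of \eqref{problem}. We assume $f(x_0)>f^*$. Otherwise the KKT conditions at $x_0$ give $z=0$ and $\lambda\ge0$ almost surely, and either algorithm stops at once with an exact KKT pair. The next lemma serves both algorithms.

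\begin{lemma}\label{count}
Let Assumptions~\ref{A1} and \ref{A2} hold, with $|J|\le N$ in every iteration. Suppose that the algorithm stops only if $\|z\|\le\delta_1$ and all $\lambda_i\ge-\eps_2$. Suppose also that each good iteration either stops or gives $x_{k+1}\in\C$ with $f(x_{k+1})\le f(x_k)-\delta$, where $\delta>0$. Put $K=\lceil(f(x_0)-f^*)/\delta\rceil$. Then the algorithm returns an $(\eps_1,\eps_2,\Lambda U_g\eps_0)$-KKT pair after at most $K$ steps, with probability at least
\[
1-2Ke^{-C_0\eps^2n}-2K(N+4)e^{-C_0\eps^2d}.
\]
\end{lemma}

\begin{proof}
If iteration $k$ is reached through good iterations, then $x_k\in\Lev$, and the new matrix $P$ is independent of the past. Lemma~\ref{key} thus bounds the probability that $k$ is the first iteration that is not good. Sum this bound over the $K+1\le2K$ indices $0,\dots,K$. With the stated probability, every executed iteration with such an index is good.

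One of these iterations stops, since otherwise $f(x_{K+1})\le f(x_0)-(K+1)\delta<f^*$ at a feasible point. There \eqref{G4} and $\|z\|\le\delta_1$ give $\|\nabla f+G\lambda\|\le\eps_1$. For $i\in\A_k$, \eqref{Lambda} gives $|\lambda_ig_i(x_k)|\le\Lambda U_g\eps_0$.
\end{proof}

\begin{theorem}\label{thm-lin}
Let Assumptions~\ref{A1} and \ref{A2} hold, and let all $g_i$ be affine. Put
\[
h_j=\frac1{c_j\omega\tau}\min\Big\{\frac d{nL},\frac{\eps_0}{U_f}\Big\},\qquad
\delta=\frac\kappa{2\omega}\min\Big\{\frac d{nL},\frac{\eps_0}{U_f}\Big\}\min\{\eps_1^2,\lambda_*\eps_2^2\}.
\]
Then RSG-LC returns an $(\eps_1,\eps_2,\Lambda U_g\eps_0)$-KKT pair after at most $K=\lceil(f(x_0)-f^*)/\delta\rceil$ steps, with probability at least $1-2Ke^{-C_0\eps^2n}-2K(m+4)e^{-C_0\eps^2d}$.
\end{theorem}

\begin{proof}
In a good iteration, the step $h_j$ is feasible by Proposition~\ref{lin-feas}. By \eqref{descent} and Proposition~\ref{lin-dec}, it lowers $f$ by at least $h_j\gamma/2\ge\delta$. Apply Lemma~\ref{count} with $N=m$.
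\end{proof}

\begin{remark}
When $\kappa=1-\eps$ and $\omega=1+\eps$, the $h_j$ are the step sizes of \cite{NPT}, and multiplying out the minima gives exactly the four terms of $\delta$ in \cite[Theorem 5]{NPT}. In all other cases our $\delta$ is at least one fifth of theirs, by \eqref{five}. Their probability bound has $m+5$ in place of $m+4$ and leaves the absolute constant $C_0$ unspecified.
\end{remark}

\section{Algorithm for nonlinear inequality constraints}

\subsection{Outline of RSG-NC}

Let $s=(\|M^\top\nabla g_i\|)_{i\in\A_k}$. With the parameter $\mu_k$ prescribed in \cite[Theorem 10]{NPT}, the first direction is $d_k=-(a+B\bar\lambda)$, where $\bar\lambda$ solves
\begin{equation}\label{system}
(B-a\nu^\top)^\top(a+B\bar\lambda)=0,\qquad \nu=\frac{s}{2\|a\|\sqrt{s^\top H^{-1}s}} .
\end{equation}
We set $\nu=0$ if $a=0$ or $\A_k=\emptyset$. This direction is taken if $\|d_k\|\ge\delta_1$. Otherwise, if all $\lambda_i\ge-\eps_2$, the method stops with the same output as RSG-LC. In the remaining case, put $S_\pm=\sum_i[\pm\lambda_i]_+$. The second direction is
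\[
d_k=-\frac{\eps_2d}nBH^{-1}\bar d,\qquad
\bar d_i=\begin{cases}1&\text{if }\lambda_i\le0\text{ or }S_--S_+\ge\eps_2/2,\\ S_-/(2S_+)&\text{otherwise.}\end{cases}
\]
The update is again $x_{k+1}=x_k+\alpha_kp$ with $p=Md_k$.

\subsection{Decrease in objective value}

The identities \eqref{ident} reduce the system \eqref{system} to one scalar equation.

\begin{lemma}\label{tilt}
If $H$ is invertible, then \eqref{system} has a unique solution. The resulting direction has the form \eqref{form} with $\theta=1$ and $w=\gamma\nu$, and
\[
\|z\|^2\le\|d_k\|^2\le2\gamma\le4\|z\|^2 .
\]
\end{lemma}

\begin{proof}
The substitution $w=H(\bar\lambda-\lambda)$ puts $d_k$ in the form \eqref{form} with $\theta=1$. By \eqref{ident}, the system then says that $w=\gamma\nu$, where $\gamma=\|z\|^2-\lambda^\top w$. The definition of $\nu$ gives $\|a\|^2\nu^\top H^{-1}\nu\le\frac14$, so $|\lambda^\top\nu|\le\|B\lambda\|\sqrt{\nu^\top H^{-1}\nu}\le\frac12$. Hence there is exactly one solution, with
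\[
\gamma=\frac{\|z\|^2}{1+\lambda^\top\nu}\in\big[\tfrac23\|z\|^2,\,2\|z\|^2\big].
\]
Since $\gamma\le\|a\|\|d_k\|$, we have $0\le\|d_k\|^2-\|z\|^2=\gamma^2\nu^\top H^{-1}\nu\le\frac14\|d_k\|^2$. Thus $\|d_k\|^2\le\frac43\|z\|^2\le2\gamma$.
\end{proof}

In this section we use $\zeta=\kappa\lambda_*/(2\omega U_fU_g\sqrt r)$ and the constants
\begin{align*}
c_1&=2,&\gamma_1&=\frac{\delta_1^2}2,&D_1&=2\sqrt{\omega\tau}\,U_f,\\
c_2&=\frac{2nr}{\kappa\lambda_*},&\gamma_2&=\frac{d\eps_2^2}{2n},&D_2&=\eps_2\sqrt{\frac{rd}{\kappa\lambda_*}} .
\end{align*}

\begin{proposition}\label{non-dec}
If a good iteration of RSG-NC takes direction $j$, then
\[
\gamma\ge\gamma_j,\qquad\|d_k\|^2\le c_j\gamma,\qquad\|d_k\|\le D_j,\qquad w_i\ge\zeta\gamma\quad(i\in\A_k).
\]
\end{proposition}

\begin{proof}
For $j=1$, the first three claims follow from Lemma~\ref{tilt}, $\|d_k\|\ge\delta_1$ and \eqref{length}. In particular $a\ne0$. By \eqref{G2} and \eqref{G3},
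\[
s_i^2=H_{ii}\ge\kappa\tau\lambda_*,\qquad\|a\|^2\le\omega\tau U_f^2,\qquad s^\top H^{-1}s\le r\omega U_g^2/(\kappa\lambda_*).
\]
Hence $\nu_i\ge\zeta$, which is the last claim.

For $j=2$ we have $\theta=0$, $w=\frac{\eps_2d}n\bar d$ and $S_->\eps_2$. If $S_--S_+\ge\eps_2/2$, then $-\lambda^\top\bar d=S_--S_+$. If not, then $S_+>S_-/2$ and $-\lambda^\top\bar d=S_-/2$. In both cases, for every $i\in\A_k$,
\[
0<\bar d_i\le1,\qquad\eps_2/2\le-\lambda^\top\bar d\le(S_++S_-)\,\bar d_i .
\]
Multiplying by $\eps_2d/n$ and using $S_++S_-\le\sqrt r\Lambda$ gives $\gamma_2\le\gamma\le\sqrt r\Lambda w_i$. Here $\zeta\sqrt r\Lambda\le1$, because $\lambda_*\le\|\nabla g_i\|^2\le U_g^2$. So $w_i\ge\zeta\gamma$. Finally, \eqref{G3} gives $\|d_k\|^2\le\|w\|^2/(\kappa\tau\lambda_*)\le D_2^2=c_2\gamma_2\le c_2\gamma$.
\end{proof}

\subsection{Feasibility}

\begin{assume}\label{A3}
Each $\nabla g_i$ is $L_g$-Lipschitz on $\C$. There is $u>0$ such that $g_i(x_k)\le-u$ whenever $x_k\in\Lev$ and $i\notin\A_k$.
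\end{assume}

This follows from Assumptions 3 and 4 of \cite{NPT}, with $u=|u_g^{\eps_0}|$ in their notation. Put
\begin{equation}\label{steps}
\bar L=\max\{L,L_g/\zeta\},\qquad h_j=\min\Big\{\frac n{\omega\bar Lc_j},\ \frac{u\sqrt n}{2\sqrt\omega\,U_gD_j}\Big\}.
\end{equation}

\begin{proposition}\label{non-feas}
Let Assumptions~\ref{A1}--\ref{A3} hold. If a good iteration of RSG-NC takes direction $j$, then $x_k+\alpha p\in\C$ for $0\le\alpha\le h_j$.
\end{proposition}

\begin{proof}
Let $t$ be the largest number in $[0,h_j]$ such that the segment from $x_k$ to $x_k+tp$ lies in $\C$. We have $t>0$, because active constraints have slopes $-w_i<0$ and the others hold strictly. By \eqref{descent}, the segment lies in $\Lev$, so the bounds $L_g$ and $U_g$ apply along it. Proposition~\ref{non-dec}, \eqref{G1} and \eqref{steps} give
\begin{align*}
g_i(x_k+tp)&\le-t\zeta\gamma+\frac{L_g}2t^2\frac{\omega c_j\gamma}n\le-\frac{t\zeta\gamma}2<0&&(i\in\A_k),\\
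g_i(x_k+tp)&\le-u+U_gt\sqrt{\omega/n}\,D_j\le-\frac u2<0&&(i\notin\A_k).
\end{align*}
So $x_k+tp$ is an interior point of $\C$, and the maximality of $t$ forces $t=h_j$.
\end{proof}

\subsection{Global convergence}

\begin{theorem}\label{thm-non}
Let Assumptions~\ref{A1}--\ref{A3} hold. Take the step sizes \eqref{steps} and put $\delta=\frac12\min\{h_1\gamma_1,h_2\gamma_2\}$. Then RSG-NC returns an $(\eps_1,\eps_2,\Lambda U_g\eps_0)$-KKT pair after at most $K=\lceil(f(x_0)-f^*)/\delta\rceil$ steps, with probability at least $1-2Ke^{-C_0\eps^2n}-2K(r+4)e^{-C_0\eps^2d}$. Up to factors depending only on $\eps,L,L_g,U_f,U_g,\lambda_*$,
\begin{equation}\label{order}
\delta\asymp\min\left\{\min\Big\{\frac n{\sqrt r},\,u\sqrt{\frac{n^3}d}\Big\}\frac d{n^2}\eps_1^2,\ \
\min\Big\{r^{-3/2},\,\frac{u\sqrt n}{\eps_2\sqrt{rd}}\Big\}\frac dn\eps_2^2\right\}.
\end{equation}
\end{theorem}

\begin{proof}
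In a good iteration, the step $h_j$ is feasible by Proposition~\ref{non-feas}. By \eqref{descent} and Proposition~\ref{non-dec}, it lowers $f$ by at least $h_j\gamma_j/2\ge\delta$. When the method stops, $\|z\|\le\delta_1$ by Lemma~\ref{tilt}. Apply Lemma~\ref{count} with $N=r$. For \eqref{order}, substitute the constants and note that $\bar L\asymp\sqrt r$.
\end{proof}

\begin{remark}
The $\delta$ of \cite[Theorem 10]{NPT} is obtained from \eqref{order} by replacing $r$ with $d$ and adding terms to the minima. Neither operation increases it. The probability stated there, $1-4Ke^{-C_0\eps^2n}-2K(d+6)e^{-C_0\eps^2d}$, is also smaller than ours. For bounded $r$ and sufficiently large $n/d$, \eqref{order} gives $K=O(\frac nd\max\{\eps_1^{-2},\eps_2^{-2}\})$, as in the linear case. The corresponding bound in \cite{NPT} is $O(\max\{\frac n{\sqrt d}\eps_1^{-2},n\sqrt d\,\eps_2^{-2}\})$.
\end{remark}

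\begin{remark}
Both proofs also cover a single trial step $0<h\le\min\{h_1,h_2\}$, with $\delta$ multiplied by $h/\max\{h_1,h_2\}$.
\end{remark}

\begin{remark}\label{many}
More active constraints can be allowed by tightening the stopping test. The condition $r\le\eps d/25$ was needed only for \eqref{G3} and \eqref{G4}. Both hold, with $\kappa=1-\eps$, if $\|Pv\|^2\ge(1-\eps)d\|v\|^2$ on the span of $\nabla f$ and the columns of $G$. Suppose that $r+1\le\phi d$ for some $\phi<1$, and choose $\eps=1-(1-\sqrt\phi)^2/4$. By Lemma~\ref{gauss}, this event fails with probability at most $q=e^{-(1-\sqrt\phi)^2d/8}$. Both theorems then hold with $\kappa=1-\eps$ and with $2Kq$ added to the failure probability.
\end{remark}

\section{Counterexamples}\label{sec:counter}

This section shows that both changes to the original statements are needed. It is not used in the proofs above. We write $e_i$ for the coordinate vectors, and limits of random variables are in probability.

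\begin{proposition}
Fix $0<\eps<\phi<1$ and $\eps_0,\eps_1,\eps_2>0$. Let $n=d^2$ and $m=\lfloor\phi d\rfloor$. There are linearly constrained problems satisfying all assumptions of \cite{NPT} with the following property. With probability tending to $1$ as $d\to\infty$, both algorithms stop at $x_0$, although $\|\nabla f(x_0)+\sum_i\eta_i\nabla g_i(x_0)\|>\eps_1$ for every $\eta$. Theorems 5 and 10 of \cite{NPT} fail for these problems, whatever the value of $C_0>0$.
\end{proposition}

\begin{proof}
Since $\phi>\eps$, we can choose $\rho>\eps_1$ and then $T>0$ such that
\begin{equation}\label{choice}
(1-\phi)\rho^2(1+\rho^2/T^2)<(1-\eps)\eps_1^2 .
\end{equation}
Take $f(x)=\frac12\|x+Te_1+\rho e_n\|^2$, $g_i(x)=-e_i^\top x$ for $i\le m$, and $x_0=0$. The constraint gradients are orthonormal and $m<d$. The assumptions of \cite{NPT} hold with constants independent of $d$. Their $K$ is therefore polynomially bounded in $d$, and their bounds on the success probability tend to $1$. However, the last coordinate of $\nabla f(0)+\sum_i\eta_i\nabla g_i(0)$ is always $\rho>\eps_1$.

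It remains to show that the algorithms stop at $x_0$, where all constraints are active. Put $\Gamma=P(e_1,\dots,e_m)$ and $\xi=Pe_n$. Then $\lambda=Te_1+\rho y$ with $y=(\Gamma^\top\Gamma)^{-1}\Gamma^\top\xi$. The law of $y$ is rotation invariant in $\R^m$, and $\|y\|\le\|\xi\|/\sigma_{\min}(\Gamma)$ is bounded in probability by Lemma~\ref{gauss}. The maximum norm of a uniform unit vector in $\R^m$ tends to $0$. Hence all $\lambda_i\ge-\eps_2$ with probability tending to $1$.

As in Lemma~\ref{key}, $n^2\|z\|^2/\rho^2$ has the law $\chi^2_{d-m}$. So $\|z\|^2/\tau\to(1-\phi)\rho^2$, while $\|a\|^2/\tau\to T^2+\rho^2$. By \eqref{ident} and Lemma~\ref{tilt}, the first direction of RSG-NC satisfies
\[
\|z\|^2\le\|d_0\|^2=\|z\|^2+\frac{\gamma^2}{4\|a\|^2}\le\|z\|^2\Big(1+\frac{\|z\|^2}{\|a\|^2}\Big).
\]
By \eqref{choice}, the right side is less than $\delta_1^2$ with probability tending to $1$. Both algorithms then stop. No step is taken, so the step size plays no role.
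\end{proof}

\begin{proposition}
With the step sizes used in its proof, the explicit bound of \cite[Theorem 5]{NPT} can fail for $d=n-1$, even if no constraint is active on $\Lev$.
\end{proposition}

\begin{proof}
Take $f(x)=\frac12\|x\|^2$, $g_1(x)=e_1^\top x-10$, $\|x_0\|^2=2$, $\eps=\frac1{10}$, $\eps_0=2$ and $\eps_1=\eps_2=1$. For large $n$, the printed values are $\delta=\frac{9d}{22n}$, $K=3$ and $h_1=\frac{10n}{11}$, and the claimed probability tends to $1$. The trial point from $x\in\Lev$ is $x-\frac{10}{11n}P^\top Px$.

For a fixed unit vector $v$, splitting $P^\top Pv$ along $v$ and $v^\perp$ gives $\|P^\top Pv\|^2=\|Pv\|^2(\|Pv\|^2+X)$ with $X\sim\chi^2_{n-1}$. Hence $\|Pv\|^2/n\to1$ and $\|P^\top Pv\|^2/n^2\to2$. Each step therefore multiplies $\|x\|^2$ by a factor tending to $1-\frac{20}{11}+\frac{200}{121}=\frac{101}{121}$, and is feasible with probability tending to $1$. Since $2(101/121)^3>1$, with probability tending to $1$ we have $\eta=0$ and $\|\nabla f(x_k)\|>\eps_1$ for all $k\le3$.
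\end{proof}

\section{Conclusion}

The convergence of RSG-LC and RSG-NC follows from the identities \eqref{ident} and one lemma on Gaussian matrices. For a given $\eps$, the stopping test of \cite{NPT} is reliable with up to $\eps d/25$ active constraints and can fail beyond $\eps d$. The reason is that fitting the multipliers uses up one of the $d$ sketched dimensions for each active constraint. When more constraints are active, the threshold should be lowered as in Remark~\ref{many}.

\end{document}
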